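\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_{p^r}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}

\title{Computing Modulo Prime-Power Sums: A Larger Rate Region and an Asymptotically Matching Converse for Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computation of the modulo-$p^r$ sum of $K$ inputs is studied in distributed source coding and over a Multiple-Access Channel (MAC). We enlarge the rate regions that Heidari and Pradhan obtained with Quasi Group Codes (QGC), and prove a converse that applies to all codes. For a symmetric MAC, such as a modulo-additive one, let $C$ be the cut-set rate. The loss from $C$ is governed by an explicit single-letter quantity $D\in[0,1]$. If $D=0$, there is no loss. Otherwise, all rates with $\sum_i 2^{-2(C-R_i)/D}\le 1$ are achievable, and all achievable rates satisfy the same inequality with $1+o(1)$ on the right. Here $K$ is fixed, $p\to\infty$, and the error term is uniform in $r$ and in the channel. For every $p^r$, we also give a multi-letter formula for the capacity region of such channels. In source coding, the inner bounds hold for all sources. The converse holds for independent uniform sources whose sum is observed in noise by the decoder.
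\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tructured} codes entered multi-terminal information theory with the work of K\"orner and Marton \cite{KM}. They showed that two encoders using one linear code can convey the modulo-two sum of their sources, each at a rate equal to the entropy of the sum. Nazer and Gastpar \cite{NG} proved the corresponding result for a MAC that adds its inputs over a finite field. For symmetric sources and additive channels, linear codes meet the cut-set bound, so no further converse is needed.

Over $\Zp$ with $r\ge2$, each subgroup imposes its own constraint on a group code, and the rates can be far from the cut-set bound \cite{CF,KP,SP}. Transversal group codes \cite{transversal} recover part of this loss by giving up closure under addition. Heidari and Pradhan \cite{HP} recovered more with QGC's, which were developed further in \cite{HSP}. These are achievability results, stated as optimizations over auxiliary distributions. We know of no published converse that determines how much of the remaining loss is unavoidable.

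In this paper, we determine that loss asymptotically for symmetric channels and large $p$. Consider the MAC $Y=X_1+\dots+X_K+N$ over $\Zp$, whose receiver wants the sum of the codewords. Write $[N]_s=N \bmod p^s$, and put
\[
C=\log p^r-H(N),\qquad
D=\max_{0\le s<r}\frac{H(N\mid[N]_s)}{\log p^{r-s}}-\min_{0<s\le r}\frac{H([N]_s)}{\log p^{s}}.
\]
If $D=0$, group codes achieve $C$ for every user. If $D>0$, we show that all nonnegative rates with
\begin{equation}\label{eq:intro}
\sum_{i=1}^K 2^{-2(C-R_i)/D}\le 1
\end{equation}
are achievable, and that no code makes the left-hand side larger than $1+\varepsilon_K(p)$. The term $\varepsilon_K(p)$ depends neither on $r$ nor on the noise, and it vanishes as $p\to\infty$. Thus two users with equal rates each lose $(1-o(1))D/2$ bits. The same holds for every symmetric MAC (Theorem~\ref{thm:mac}).

For small $p$, our single-letter bounds need not meet. For every $p^r$, however, we obtain an exact multi-letter region for symmetric channels. We also obtain a single-letter inner bound that contains those of \cite[Theorems 1 and 2]{HP} and is strictly larger in an example over $\ZZ_4$. In source coding (Theorem~\ref{thm:source}), the inner bounds hold for all sources. The converse is proved for independent uniform sources with decoder side information about the sum. It does not extend to all correlated sources (Remark~\ref{rem:needed}).

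The inner bound adds to a QGC a layer of integer indices constrained by a linear code over a large field. Embedding integer sums in a larger field is a known device \cite{KP,PP,ZG}. The converse rests on an inequality of entropy-power type, in which the role of the dimension is played by the entropy of a dilated sum. Bounds on dilated sums with constants of the right order are due to Bukh \cite{Bukh} for sets, and to \cite{WSV,GGMT2} for entropy. The half-bit gain for sums in torsion-free groups is due to Tao \cite{Tao}. To obtain the curved boundary in \eqref{eq:intro}, we need the exact leading constant for arbitrary weights on the users. Our proof borrows the extremal argument and the fibring identity of Gowers, Green, Manners and Tao \cite{GGMT}, which are related to the doubling argument of Geng and Nair \cite{GN}. Sumset inequalities were also used by Sun \cite{Sun} to rule out the cut-set bound in a different computation problem over fields.

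Section~\ref{sec:prelim} fixes the notation and the two problems. Section~\ref{sec:codes} presents the codes and the bounds on their performance. Sections~\ref{sec:source} and~\ref{sec:mac} apply these bounds to source coding and to the MAC, and Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $p$ is a prime, $r\ge1$ and $K\ge2$. Logarithms are to base two, $h$ is the binary entropy function, $x^+=\max\{x,0\}$, and $[a:b]=\{a,\dots,b\}$. Bold letters denote sequences and matrices. For $a$ in $\ZZ$ or $\Zp$ and $s\in[0:r]$, we write $[a]_s=a\bmod p^s$, applied to vectors coordinatewise. A \emph{weight vector} $\bv t=(t_1,\dots,t_K)$ has positive entries with sum one, and $H(\bv t)$ is its entropy. All random variables take finitely many values.

\subsection{Definitions}
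In both problems, $X_1,\dots,X_K$ take values in $\Zp$ and $Z=X_1+\dots+X_K$.

\begin{definition}[Source coding]
Let $(\bv X_1,\dots,\bv X_K,\bv Y)$ consist of $n$ independent copies of $(X_1,\dots,X_K,Y)$. Encoder $i$ observes $\bv X_i$, and the decoder observes all messages and $\bv Y$. The rates $(R_1,\dots,R_K)$ are achievable if, for every $\epsilon>0$ and all large $n$, there are encoders with at most $2^{n(R_i+\epsilon)}$ messages for which $\bv Z$ is decoded with error probability at most $\epsilon$.
\end{definition}

The source coding problem of \cite{HP} is the case where $K=2$ and $Y$ is constant.

\begin{definition}[Computation over MAC]
Consider a memoryless MAC with inputs in $\Zp$. Nonnegative rates $(R_1,\dots,R_K)$ are achievable if, for every $\epsilon>0$ and all large $n$, there are sets $\cC_i\subseteq\Zp^n$ with $|\cC_i|\ge2^{n(R_i-\epsilon)}$ for which the sum of independent uniform codewords is decoded from the output with error probability at most $\epsilon$.
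\end{definition}

For a MAC, $(X_1,\dots,X_K,Y)$ denotes independent uniform inputs and the resulting output. The converses concern the following classes.

\begin{definition}\label{def:regular}
A source is \emph{regular} if $X_1,\dots,X_K$ are independent and uniform, and $(X_1,\dots,X_K)-Z-Y$ is a Markov chain. A MAC is \emph{symmetric} if its law has the form $P(y|z)$, where $z$ is the sum of the inputs, and for each $a\in\Zp$ there is a permutation $\pi_a$ of the outputs with $P(\pi_a(y)|z+a)=P(y|z)$ for all $y,z$.
\end{definition}

For any source or MAC, define
\[
C_s=\log p^{r-s}-H(Z\mid[Z]_s,Y),\quad s\in[0:r],\qquad C=C_0.
\]
If $Z$ is uniform, then $C_s=I(Z;Y\mid[Z]_s)$. For $\ell\in[1:r]$, let
\begin{equation}\label{eq:D}
\alpha_\ell=\max_s\frac{C-C_s}{s\log p},\qquad
\beta_\ell=\min_s\frac{C_{r-s}}{s\log p},\qquad
D_\ell=\alpha_\ell-\beta_\ell,
\end{equation}
where $s$ runs over the multiples of $\ell$ in $[1:r]$. We drop the subscript when $\ell=1$. Taking $s=r$, and using $C-C_s=s\log p-H([Z]_s|Y)$, we see that
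\begin{equation}\label{eq:order}
0\le\beta\le \frac{C}{r\log p}\le\alpha\le1 .
\end{equation}
Hence $0\le D\le1$, and clearly $D_\ell\le D$. For additive noise, $D$ is the quantity given in the introduction. Values $\ell>1$ are needed only to treat fixed $p$ and large $r$.

\section{Quasi Group Codes with Vector Indices}\label{sec:codes}

A QGC is a set $\{\bv w\bv G+\bv b:\bv w\in\mathcal U\}$, where $\bv G$ is a matrix over $\Zp$. In \cite{HP}, the index set $\mathcal U$ is a product of typical sets of scalar random variables. We allow the index variables to be vectors, and we condition them on labels.

\begin{definition}\label{def:cone}
An \emph{index system} consists of independent pairs $(W_i,T_i)$, $i\in[1:K]$, with $W_i\in\Zp^k$ for a common $k$. We call $T_i$ the label of $W_i$, and put $W=\sum_iW_i$ and $T=(T_1,\dots,T_K)$. Let $\cK$ be the closure of the set of $(\theta,c)\in\mathbb R^K\times\mathbb R^r$ such that, for some index system and some $\kappa>0$,
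\[
\theta_i\le\kappa H(W_i|T_i),\quad i\in[1:K],\qquad\quad
c_s\ge\kappa H(W\mid[W]_s,T),\quad s\in[0:r-1].
\]
For a given source or MAC, let $\cP$ be the set of $\theta\in[0,\infty)^K$ with $(\theta,C_0,\dots,C_{r-1})\in\cK$.
\end{definition}

Concatenating independent copies of index systems shows that $\cK$ is a convex cone. A point stays in $\cK$ if $\theta_i$ is decreased or replaced by $\theta_i^+$, or if $c_s$ is increased. Since $H(W_i|T_i)\le H(W|T)$, we have $\cP\subseteq[0,C]^K$. The next lemma extends the packing bound of \cite{HP}.

\begin{lem}[Packing]\label{lem:packing}
Let $\theta\in\cP$ and $\epsilon>0$. For all large $n$, there are QGC's $\cC_i\subseteq\Zp^n$ with $|\cC_i|\ge2^{n(\theta_i-\epsilon)}$ and the following property. Suppose that $\bv S_i$ is uniform on $\cC_i$, that $(\bv Z,\bv Y)$ consists of $n$ independent copies of $(Z,Y)$, and that $\bv S_1,\dots,\bv S_K,(\bv Z,\bv Y)$ are independent. Then $\bv Z$ can be recovered from $(\bv Z+\sum_i\bv S_i,\bv Y)$ with error probability at most $\epsilon$.
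\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:packing}.
\end{proof}

\subsection{Codes with an Integer Layer}
We now choose indices that are reductions of integer sequences, labelled by their syndromes over a large prime field. A syndrome of rate $\rho$ costs each user $\rho$ bits, and it relaxes all $r$ subgroup constraints at once.

\begin{lem}[Inner bound]\label{lem:inner}
(a) Let $V_1,\dots,V_K\in\Zp$ be conditionally independent given $Q$, and let $U_1,\dots,U_K\in\ZZ$ be independent. Put $V=\sum_iV_i$ and $U=\sum_iU_i$. Suppose that $\kappa,\kappa'\ge0$ and $\rho\ge H(U\mid[U]_r)$ satisfy
\begin{equation}\label{eq:inner}
\kappa H(V\mid[V]_s,Q)+\kappa'\big(H(U\mid[U]_s)-\rho\big)^+\le C_s,\qquad s\in[0:r-1].
\end{equation}
Then $\cP$ contains the point $\theta_i=\big(\kappa H(V_i|Q)+\kappa'(H(U_i)-\rho)\big)^+$.

(b) For every weight vector $\bv t$, $\cP$ contains the point $\theta_i=\big(C-\frac D2\log\frac1{t_i}\big)^+$.
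\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:inner}.
\end{proof}

\subsection{Properties of Index Systems}
The loss in Lemma~\ref{lem:inner}(b) is that of Gaussian variables in dimension $D$ per symbol. In Euclidean space, the entropy power inequality would show that this loss is the least possible. An arbitrary code has no evident dimension, so we need a substitute. For a wide discrete Gaussian $W$ in $\ZZ^m$ and an independent copy $W'$, the difference $H(W+\lambda W')-H(W)$ is about $m\log\lambda$. The next lemma shows that this difference can replace the dimension in any finite abelian group.

\begin{lem}[Dilates]\label{lem:dilates}
For each rational weight vector $\bv t$ there is a constant $\Gamma$ with the following property. Let $(W_i,T_i)$, $i\in[1:K]$, be independent, with the $W_i$ in a finite abelian group. Put $W=\sum_iW_i$ and $T=(T_1,\dots,T_K)$, and let $(W',T')$ be an independent copy of $(W,T)$. Then, for every integer $\lambda\ge4$,
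\begin{equation}\label{eq:dilates}
H(W|T)-\sum_it_iH(W_i|T_i)\ge
\Big(1-\frac{\Gamma}{\log\log\lambda}\Big)\frac{H(\bv t)}2\cdot
\frac{H(W+\lambda W'\mid T,T')-H(W|T)}{\log\lambda}.
\end{equation}
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:dilates}.
\end{proof}

\begin{lem}[Outer bound]\label{lem:outer}
Let $\theta\in\cP$, and let $\ell\in[1:r]$ satisfy $D_\ell>0$.

(a) For every rational weight vector $\bv t$, if $p^\ell\ge4$, then
\[
\sum_it_i\theta_i\le C-\Big(1-\frac{\Gamma}{\log\log p^\ell}\Big)\frac{D_\ell}2H(\bv t),
\]
where $\Gamma$ depends only on $\bv t$.

(b) There is a function $\varepsilon_K$, depending only on $K$ and tending to zero at infinity, such that
\[
\sum_i2^{-2(C-\theta_i)/D_\ell}\le1+\varepsilon_K(p^\ell).
\]
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:outer}.
\end{proof}

\section{Distributed Source Coding}\label{sec:source}

Each encoder describes its source up to an additive error that lies in a QGC. The decoder then removes the sum of these errors by Lemma~\ref{lem:packing}.

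\begin{theorem}\label{thm:source}
(a) For every source and every $\theta\in\cP$, the rates $R_i\ge\log p^r-\theta_i$ are achievable. In particular, $R_i=H(Z|Y)$ is achievable if $D=0$. If $D>0$, all rates satisfying
\begin{equation}\label{eq:source-in}
\sum_{i=1}^K2^{-2(R_i-H(Z|Y))/D}\le1
\end{equation}
are achievable.

(b) If the source is regular, every achievable tuple satisfies $R_i\ge\log p^r-\theta_i$, $i\in[1:K]$, for some $\theta\in\cP$. Consequently, whenever $D_\ell>0$, it satisfies
\begin{equation}\label{eq:source-out}
\sum_{i=1}^K2^{-2(R_i-H(Z|Y))/D_\ell}\le1+\varepsilon_K(p^\ell).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:contains}
Take $K=2$, a constant $Y$ and $\kappa'=0$ in Lemma~\ref{lem:inner}(a), and let $\kappa$ be as large as \eqref{eq:inner} allows. Then part (a) gives the region of \cite[Theorem 1]{HP}.
\end{remark}

\begin{proof}
\textbf{Codebook Generation:} Take $\cC_1,\dots,\cC_K$ from Lemma~\ref{lem:packing}. For each $i$, draw independent uniform vectors $\bv B_i(1),\bv B_i(2),\dots$ in $\Zp^n$.

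\textbf{Encoding:} Encoder $i$ sends the first index $j_i$ for which $\bv S_i=\bv B_i(j_i)-\bv X_i$ lies in $\cC_i$. It declares an error if $j_i>\lceil p^{rn}2^{-n(\theta_i-2\epsilon)}\rceil$. This has probability at most $\exp(-2^{n\epsilon})$. Given the sources and $\bv Y$, the $\bv S_i$ are independent and uniform on the $\cC_i$.

\textbf{Decoding:} The decoder forms $\sum_i\bv B_i(j_i)=\bv Z+\sum_i\bv S_i$ and applies Lemma~\ref{lem:packing}. Some realization of the vectors $\bv B_i(j)$ performs at least as well as the average. This proves the first claim in (a).

If \eqref{eq:source-in} holds, let $t_i$ be proportional to its $i$th term. Then $R_i\ge H(Z|Y)+\frac D2\log\frac1{t_i}$. Since $H(Z|Y)=\log p^r-C$, Lemma~\ref{lem:inner}(b) shows that these rates are achievable. The same lemma covers $D=0$.

\textbf{Converse:} Take a code for a regular source, with messages $M=(M_1,\dots,M_K)$ and error probability at most $\epsilon$. The pairs $(\bv X_i,M_i)$ form an index system, and $H(\bv X_i|M_i)\ge n(\log p^r-R_i-\epsilon)$. Fano's inequality and the Markov chain $M-\bv Z-\bv Y$ give
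\[
H(\bv Z\mid[\bv Z]_s,M)-1-n\epsilon\log p^r
\le I(\bv Z;\bv Y\mid[\bv Z]_s,M)
\le I(\bv Z,M;\bv Y\mid[\bv Z]_s)=nC_s .
\]
Take $\kappa=1/n$, and let $n\to\infty$ and $\epsilon\to0$. It follows that $\cP$ contains the point $\theta_i=(\log p^r-R_i)^+$. As $R_i-H(Z|Y)\ge C-\theta_i$, Lemma~\ref{lem:outer}(b) gives \eqref{eq:source-out}.
\end{proof}

\begin{remark}\label{rem:needed}
Part (b) needs a hypothesis on the source. Let $K=r=2$, let $Y$ be constant, and let $Z$ be uniform on $p\ZZ_{p^2}$. Then $D=1$. But both encoders know $[X_1]_1=[-X_2]_1$. They can send $X_1-[X_1]_1$ and $X_2+[X_1]_1$, each at rate $\log p=H(Z)$. For large $p$, this violates \eqref{eq:source-out}.
\end{remark}

The next example shows that the integer layer enlarges the region already over $\ZZ_4$.

\begin{example}\label{ex:z4}
Let $N\in\ZZ_4$ have distribution $(0.05,0.45,0.05,0.45)$. This is the member $\delta_N=1/2$ of the family considered in \cite{HP}. Let $K=2$. Suppose either that $Z$ is distributed as $N$ and $Y$ is constant, or that the source is regular with $Y=Z+N$ for independent noise $N$. In both cases $C=1-h(0.1)\approx0.5310$ and $C_1=0$.

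Suppose first that $\kappa'=0$ and $\kappa>0$. Then \eqref{eq:inner} forces $H(V\mid[V]_1,Q)=0$. In $\ZZ_4$, the sum of two sets of size at least two contains two elements that differ by $2$. So for each value of $Q$, one of $V_1,V_2$ is constant. Hence $\theta_1+\theta_2=\kappa H(V|Q)\le C$. The least sum-rate in the region of \cite{HP} is therefore no smaller than $4-C\approx3.469$.

Now let $\kappa=0$, and let $U_1,U_2$ be Bernoulli$(1/16)$. Then $H(U_i)\approx0.33729$, $H([U]_1)\approx0.52122$ and $H(U\mid[U]_1)\approx0.03617$. The choice $\rho=H(U\mid[U]_1)$ and $\kappa'=C/H([U]_1)$ satisfies \eqref{eq:inner} and gives $\theta_i>0.3067$. Thus the sum-rate $3.387$ is achievable.
\end{example}

\section{Computation Over MAC}\label{sec:mac}

Over a MAC, the users transmit shifts of the codes in Lemma~\ref{lem:packing}. Their codewords are independent under any code, so the converse needs only the symmetry of the channel.

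\begin{theorem}\label{thm:mac}
(a) For every MAC, all rates in $\cP$ are achievable. In particular, $R_i=C$ is achievable if $D=0$. If $D>0$, all nonnegative rates satisfying \eqref{eq:intro} are achievable.

(b) If the MAC is symmetric, the set of achievable rates equals $\cP$. Whenever $D_\ell>0$, every achievable tuple satisfies
\[
\sum_{i=1}^K2^{-2(C-R_i)/D_\ell}\le1+\varepsilon_K(p^\ell).
\]

(c) If the MAC is symmetric, the largest rate achievable by all users simultaneously is
\[
C-\Big(1-O\Big(\frac1{\log\log p}\Big)\Big)\frac D2\log K\qquad\text{as }p\to\infty,
\]
where the implied constant depends only on $K$.
\end{theorem}

\begin{remark}
As in Remark~\ref{rem:contains}, the choice $K=2$ and $\kappa'=0$ gives \cite[Theorem 2]{HP}. By part (b), the capacity region of a symmetric MAC over a given $\Zp$ depends on the channel only through $C_0,\dots,C_{r-1}$.
\end{remark}

\begin{proof}
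\textbf{Codebook Generation:} Let $\theta\in\cP$, and take $\cC_1,\dots,\cC_K$ from Lemma~\ref{lem:packing}. Draw independent uniform $\bv B_i\in\Zp^n$. User $i$ has the codebook $\bv B_i-\cC_i$.

\textbf{Encoding:} User $i$ sends $\bv X_i=\bv B_i-\bv S_i$, where $\bv S_i$ is uniform on $\cC_i$. Averaged over the shifts, the inputs are independent, uniform, and independent of $(\bv S_1,\dots,\bv S_K)$.

\textbf{Decoding:} The receiver knows $\bv Y$ and $\sum_i\bv B_i=\bv Z+\sum_i\bv S_i$, so Lemma~\ref{lem:packing} applies. Fixing good shifts shows that $\theta$ is achievable. The rest of (a) follows from Lemma~\ref{lem:inner}(b), as in Theorem~\ref{thm:source}.

\textbf{Converse:} For a symmetric MAC, $I(Z;Y)$ is a concave and translation-invariant function of the distribution of $Z$. Among distributions on a coset of $p^s\Zp$, it is therefore maximized by the uniform one, where it equals $C_s$. Hence, for any code with error probability at most $\epsilon$,
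\[
H(\bv Z\mid[\bv Z]_s)-1-n\epsilon\log p^r\le I(\bv Z;\bv Y\mid[\bv Z]_s)
\le\sum_{j=1}^nI(Z_j;Y_j\mid[Z_j]_s)\le nC_s .
\]
The codewords, with constant labels, form an index system with $H(\bv X_i)\ge n(R_i-\epsilon)$. Taking $\kappa=1/n$ and passing to the limit gives $(R_1,\dots,R_K)\in\cP$. Lemma~\ref{lem:outer}(b) completes (b). For (c), apply Lemmas~\ref{lem:inner}(b) and~\ref{lem:outer}(a) with $t_i=1/K$ and $\ell=1$. When $D=0$, use $\cP\subseteq[0,C]^K$ for the upper bound.
\end{proof}

For the channel $Y=X_1+X_2+N$, with $N$ as in Example~\ref{ex:z4}, the common rate given by \cite[Theorem 2]{HP} is at most $C/2\approx0.2655$. Theorem~\ref{thm:mac} achieves $0.3067$. The next example illustrates the converse.

\begin{example}
Let $J\in[0:r]$ be independent of the inputs, and let $Y=(J,[Z]_J)$. Thus the receiver sees a random number of low-order digits of the sum. This MAC is symmetric, and $C_s=\mathbb E[(J-s)^+]\log p$. It follows that $\alpha=P(J\ge1)$, $\beta=P(J=r)$ and $D=P(0<J<r)$. As $p\to\infty$, the best common rate is
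\[
\mathbb E[J]\log p-(1-o(1))\,P(0<J<r)\,\tfrac12\log K .
\]
If $J$ is a constant $j$ with $0<j<r$, then $D_\ell=D=1$ for $\ell=\min\{j,r-j\}$. The best common rate is then $j\log p-\frac12\log K+o(1)$ as $p^\ell\to\infty$. This includes sums modulo large powers of two.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Adding an integer layer to QGC's enlarges the regions of \cite{HP} and gives a closed-form inner bound. For symmetric MAC's and regular sources, this bound is asymptotically tight as $p\to\infty$, uniformly in $r$. For these models, a single-letter region for a fixed small alphabet, such as $\ZZ_4$, remains open. So does the optimal region for general correlated sources.

\appendices

\section{Proof of Lemma \ref{lem:packing}}\label{app:packing}

Fix $\gamma>0$ with $(3+4r\log p)\gamma<\epsilon$. Choose an index system and $\kappa>0$ such that
\[
\kappa H(W_i|T_i)\ge\theta_i-\gamma,\qquad \kappa H(W\mid[W]_s,T)\le C_s+\gamma
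\]
for all $i$ and all $s<r$. Let $(\bv W_i,\bv T_i)$ consist of $m=\lceil\kappa n\rceil$ independent copies of $(W_i,T_i)$. Put $\bv W=\sum_i\bv W_i$, $\bv T=(\bv T_i)_i$ and $n'=\lceil4\gamma n\rceil$. Draw independent uniform matrices $\bv G$ and $\bv G'$ over $\Zp$, of sizes $km\times n$ and $km\times n'$. Define
\[
\bv S_i=\bv W_i\bv G,\qquad \Omega=\big(\bv G,\bv G',(\bv T_i,\bv W_i\bv G')_{i\in[1:K]}\big).
\]
Given $\Omega$, the variables $\bv W_1,\dots,\bv W_K,(\bv Z,\bv Y)$ are independent.

\subsection{Analysis of the Decoding Error}
The decoder is given $\Omega$, $\bv Y$ and $\bv Z+\bv W\bv G$. It looks for a unique pair $(\bv w,\bv z)$ such that $\bv z+\bv w\bv G=\bv Z+\bv W\bv G$, $\bv w\bv G'=\bv W\bv G'$, and, for all $s<r$,
\begin{equation}\label{eq:typ}
P(\bv w\mid[\bv w]_s,\bv T)\ge2^{-n(C_s+2\gamma)},\qquad
P(\bv z\mid[\bv z]_s,\bv Y)\ge2^{-n(H(Z|[Z]_s,Y)+\gamma)}.
\end{equation}
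Undefined conditional probabilities are read as zero. By the law of large numbers, the true pair qualifies with probability tending to one.

Condition on $(\bv W,\bv T,\bv Z,\bv Y)$. For $\bv w\ne\bv W$, let $s<r$ be the largest integer with $[\bv w]_s=[\bv W]_s$. Then $(\bv W-\bv w)[\bv G\ \bv G']$ is uniform on $(p^s\Zp)^{n+n'}$. In particular, the corresponding $\bv z$ has $[\bv z]_s=[\bv Z]_s$. The numbers of such $\bv w$ and such $\bv z$ satisfying \eqref{eq:typ} are at most the reciprocals of the two thresholds. So a false pair qualifies with probability at most
\[
\sum_{s=0}^{r-1}2^{n(C_s+H(Z|[Z]_s,Y)+3\gamma)}p^{-(r-s)(n+n')}\le r2^{3\gamma n-n'}\longrightarrow0 .
\]

\subsection{Size of the Codes}
We have $P(\bv W_i|\Omega)=P(\bv W_i|\bv T_i)/P(\bv W_i\bv G'\mid\bv T_i,\bv G')$. With probability tending to one, the numerator is at most $2^{-n(\theta_i-2\gamma)}$ and the denominator is at least $p^{-rn'}2^{-n\gamma}$.

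From $(\bv S_i,\Omega)$ one can simulate the other $\bv W_j$ and $(\bv Z,\bv Y)$, run the decoder, and recover $\bv W_i$ with probability tending to one. Hence $P(\bv W_i\mid\bv S_i,\Omega)\ge1/2$ with probability tending to one. Combining these bounds, with probability tending to one,
\begin{equation}\label{eq:mass}
P(\bv S_i|\Omega)=\frac{P(\bv W_i|\Omega)}{P(\bv W_i\mid\bv S_i,\Omega)}\le2p^{rn'}2^{-n(\theta_i-3\gamma)}.
\end{equation}

Fix a value of $\Omega$ for which the probability of a decoding error, and the probability that \eqref{eq:mass} fails for some $i$, are both $o(1)$. Condition each $\bv S_i$ on \eqref{eq:mass}. The $\bv S_i$ remain independent, and the probability of misdecoding $\bv Z$ remains $o(1)$.

Let $L_i=\lceil2^{n(\theta_i-\epsilon)}\rceil$. By the choice of $\gamma$, for large $n$ every point mass of $\bv S_i$ is at most $1/L_i$. Such a distribution is a convex combination of uniform distributions on sets of size $L_i$. The error probability is affine in the distribution of each $\bv S_i$, so some choice of these sets has error probability $o(1)$. The sets lie in the row span of $\bv G$, and hence are QGC's. \hfill$\square$

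\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

\subsection{Proof of Part (a)}
Each value of $Q$ gives a scalar index system. Since $\cK$ is a convex cone, it contains the point $\theta_i=H(V_i|Q)$, $c_s=H(V\mid[V]_s,Q)$. It remains to show that $\cK$ contains
\begin{equation}\label{eq:layer}
\theta_i=H(U_i)-\rho,\qquad c_s=\big(H(U\mid[U]_s)-\rho\big)^+ .
\end{equation}

Let $q$ be a prime larger than the diameter of the support of $U$. Then $U$ and each $U_i$ are determined by their residues in $\mathbb F_q$. Let $\bv L$ be a uniform $k\times\lfloor k\rho/\log q\rfloor$ matrix over $\mathbb F_q$. Consider $k$ independent copies $(\bv A,\bv B)$ of any pair $(A,B)$ with $A\in\mathbb F_q$. For every value of $\bv L$,
\begin{equation}\label{eq:hash}
H(\bv A\mid\bv B,\bv A\bv L)-k\big(H(A|B)-\rho\big)^+\ge0 .
\end{equation}

A uniform linear map of rate above $H(A|B)$ allows recovery of $\bv A$ from its image and $\bv B$ with vanishing error probability \cite{Csiszar}. Append uniform columns to $\bv L$ until its rate is slightly above $\max\{\rho,H(A|B)\}$, and apply Fano's inequality. This shows that the left-hand side of \eqref{eq:hash} has mean $o(k)$. Since it is nonnegative, one value of $\bv L$ makes it $o(k)$ for all the pairs $(U,[U]_s)$ and $(U_i,[U_i]_r)$ simultaneously.

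Fix this $\bv L$. Let $\bv U_i$ consist of $k$ independent copies of $U_i$, and put $\bv U=\sum_i\bv U_i$. Take $W_i=[\bv U_i]_r$ and $T_i=\bv U_i\bv L$, the latter computed in $\mathbb F_q$. Since $\sum_iT_i=\bv U\bv L$,
\[
H(W\mid[W]_s,T)\le H(\bv U\mid[\bv U]_s,\bv U\bv L)\le k\big(H(U\mid[U]_s)-\rho\big)^++o(k).
\]
Conditioning on the other summands gives $H(U_i\mid[U_i]_r)\le H(U\mid[U]_r)\le\rho$. Therefore
\[
H(W_i|T_i)=H(\bv U_i|T_i)-H(\bv U_i\mid[\bv U_i]_r,T_i)\ge k\big(H(U_i)-\rho\big)-o(k).
\]
Dividing by $k$ and letting $k\to\infty$ proves \eqref{eq:layer}.

\subsection{Proof of Part (b)}
Let $U_i$ be Binomial$(\lfloor t_im\rfloor,1/2)$, and let $m\to\infty$. The entropy of Binomial$(m,1/2)$ is $\frac12\log(\pi em/2)+o(1)$, and $[U]_r$ tends to the uniform distribution. Thus
\[
H(U)-H(U_i)\to\tfrac12\log\tfrac1{t_i},\qquad H([U]_s)\to s\log p .
\]
For $0\le w<r\log p$, the choice $\rho=H(U)-w$ is admissible for large $m$. By \eqref{eq:layer}, $\cK$ contains
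\begin{equation}\label{eq:gauss}
\theta_i=w-\tfrac12\log\tfrac1{t_i},\qquad c_s=(w-s\log p)^+ .
\end{equation}
As $\cK$ is closed, this also holds for $w=r\log p$. Uniform scalar indices give the point $\theta_i=r\log p$, $c_s=(r-s)\log p$.

By \eqref{eq:order}, there is $w\in[0,r\log p]$ with $Dw=C-\beta r\log p$. Add $\beta$ times the uniform point to $D$ times \eqref{eq:gauss}. The result has $\theta_i=C-\frac D2\log\frac1{t_i}$ and
\[
c_s=\max\{\beta(r-s)\log p,\ C-\alpha s\log p\}\le C_s ,
\]
where the inequality follows from \eqref{eq:D}. \hfill$\square$

\section{Proof of Lemma \ref{lem:dilates}}\label{app:dilates}

We first treat two summands. We pass to a nearly extremal pair and show that the entropy of its $m$-fold sums grows logarithmically in $m$, with the right constant. We then compare dilation by $k$ with a sum of $k^2$ copies. The symbols $X,Y,U,V,N,k,q,c$ are local to this appendix.

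\subsection{Basic Inequalities}
Here and in Appendix~\ref{app:outer}, every group-valued variable carries a label. A sum or a homomorphic image carries the labels of its constituents, and an independent copy has its own independent label. Every entropy is conditioned on the labels of the variables in it, and we omit the labels from the notation.

For labelled $A$ and $B$, define, always using independent copies of the two arguments,
\[
\Delta(A;B)=H(A+B)-H(B)=I(A;A+B),\qquad d(A,B)=\Delta(A;B)+\Delta(B;A).
\]
Put $\Phi(X)=\Delta(\lambda X;X)$. For independent variables we have the chain rule
\begin{equation}\label{eq:chain}
\Delta(A+A';B)=\Delta(A;B)+\Delta(A';A+B).
\end{equation}
The following facts are standard (see \cite{KV,Tao,GGMT2}), and we include the proofs. In them, $\pi$ is a homomorphism, $a,b$ are integers, $X'$ is a copy of $X$, and all summands are independent.
\begin{align}
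&0\le\Delta(A;B+B')\le\Delta(A;B),\qquad \Delta(\pi A;\pi B)\le\Delta(A;B),\tag{P1}\\
&\Delta(A;B)\le\Delta(A+A';B)\le\Delta(A;B)+\Delta(A';B),\tag{P2}\\
&\Delta(A;B')\le\Delta(A;B)+\Delta(B;B'),\tag{P3}\\
&\Delta((a+b)X;B)\le\Delta(aX+bX';B)+\Delta(-X;X),\tag{P4}\\
&\Delta(\pm X;X)\le d(X,Y),\tag{P5}\\
&|\Phi(X)-\Phi(Y)|\le d(X,Y).\tag{P6}
\end{align}

Property (P1) is data processing, and (P2) follows from (P1) and \eqref{eq:chain}. For (P3), use $\Delta(A;B')\le\Delta(A+B;B')=\Delta(B;B')+\Delta(A;B+B')$.

Next, if $R$ is a function of $P$ and also a function of $Q$, then $H(R)+H(P,Q)\le H(P)+H(Q)$. Taking $R=B+(a+b)X$, $P=(B+aX+bX',X-X')$ and $Q=(B,X)$ gives (P4). Taking $R=X-X'$, $P=(X+Y,X'+Y)$ and $Q=(X,X')$ gives (P5) with the minus sign. The plus sign is a case of (P3).

Finally, (P3) and (P1) give $\Phi(X)\le\Delta(\lambda X;\lambda Y)+\Phi(Y)+\Delta(Y;X)\le\Phi(Y)+d(X,Y)$, which proves (P6).

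\subsection{A Nearly Extremal Pair}
Fix positive integers $q_1,q_2$. Put $q=q_1+q_2$, $t=q_1/q$, $\bar t=q_2/q$ and $\nu=2q_1q_2$. Implied constants depend only on $q_1,q_2$. For independent $X,Y$, let
\[
F(X,Y)=H(X+Y)-tH(X)-\bar tH(Y)=t\Delta(Y;X)+\bar t\Delta(X;Y).
\]
Thus $d(X,Y)=O(F(X,Y))$. We prove that, for all large $\lambda$,
\begin{equation}\label{eq:two}
\Phi(X)\le\Big(1+O\Big(\frac1{\log\log\lambda}\Big)\Big)\frac{2\log\lambda}{h(t)}F(X,Y).
\end{equation}

Let $k=\lfloor(\log\lambda)^{1/6}\rfloor$ and $N=k^2$. Write $X_m$ for the sum of $m$ independent copies of $X$, and similarly $Y_m$. Put $\phi(a,b)=H(X_a+Y_b)$. Define
\[
w_{m,i}=2m\big(iq_2,\ (q-i)q_1\big),\qquad \cW=\{w_{m,i}:m\in[1:N],\ i\in[1:q-1]\},
\]
and perturb $F$ to
\[
\cF(X,Y)=F(X,Y)+k^{-5}\sum_{w\in\cW}\big(\phi(w)-H(X)\big).
\]
The sum has $O(k^2)$ terms. By (P2) and (P5), each is nonnegative and $O(k^2F)$. Hence
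\begin{equation}\label{eq:FF}
F\le\cF\le(1+O(1/k))F .
\end{equation}

Induction with (P2), (P4) and (P5) gives the crude bound $\Phi(X)\le2\lambda\,d(X,Y)$. So there is a least $c\ge0$ such that
\[
E(X,Y):=c\,\cF(X,Y)-\Phi(X)\ge0
\]
for all labelled pairs in the given group. By \eqref{eq:FF}, it suffices to show that
\begin{equation}\label{eq:goal}
c\le(1+O(1/\log k))\,2\log\lambda/h(t).
\end{equation}
Since $h(t)\le1$, we may assume that $c\ge\log\lambda\ge k^6$.

We next use the fibring identity of \cite{GGMT}, for all the sums in $\cF$ at once. Let $X,Y,\tilde X,\tilde Y$ be any independent labelled variables. Put $X^+=X+\tilde X$. Let $X^-$ be $X$, with its label enlarged by the label of $\tilde X$ and the value of $X+\tilde X$. Define $Y^\pm$ in the same way. Write $\tilde\phi$ and $\phi^\pm$ for the function $\phi$ of the corresponding pairs.

For $w=(a,b)$, take $a$ independent copies of $(X,\tilde X)$ and $b$ independent copies of $(Y,\tilde Y)$. Let $S$ be the sum of the first components and $\tilde S$ the sum of the second components. Let $\Sigma$ be the list of the $a+b$ sums within the pairs. Then $\phi^+(w)=H(S+\tilde S)$ and $\phi^-(w)=H(S|\Sigma)$. As $\Sigma$ determines $S+\tilde S$, the chain rule gives
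\[
\phi(w)+\tilde\phi(w)=\phi^+(w)+\phi^-(w)+J(w),\qquad J(w)=I(S;\Sigma\mid S+\tilde S)\ge0 .
\]
We have $J(1,0)=J(0,1)=0$, and only $\phi(1,0)$ and $\phi(0,1)$ have negative coefficients in $\cF$. Therefore
\[
\cF(X^+,Y^+)+\cF(X^-,Y^-)+k^{-5}\sum_{w\in\cW}J(w)\le\cF(X,Y)+\cF(\tilde X,\tilde Y).
\]

The new variables are close to $X$:
\begin{equation}\label{eq:close}
d(X,X^+)\le2\Delta(X;X)+\Delta(\tilde X;X),\qquad
d(X,X^-)\le2\Delta(X;X)+\Delta(X;\tilde X).
\end{equation}
The first bound follows from (P1) and (P2). The second follows from $H(X'+X^-)\le H(X'+X)$ and $H(X^-)=H(X)-\Delta(X;\tilde X)$. By (P5) and (P6), we get $\Phi(X)+\Phi(\tilde X)\le\Phi(X^+)+\Phi(X^-)+6d(X,\tilde X)$. Since $E(X^-,Y^-)\ge0$, it follows that
\begin{equation}\label{eq:master}
E(X^+,Y^+)+ck^{-5}\sum_{w\in\cW}J(w)\le E(X,Y)+E(\tilde X,\tilde Y)+6d(X,\tilde X).
\end{equation}

By the minimality of $c$, there is a pair $(A,B)$ with $f:=\cF(A,B)>0$ and $E(A,B)\le f$. The pair $(-A,-B)$ has the same value of $E$, and $d(A,-A)=O(f)$ by (P5). From now on, let
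\[
X=A-A',\qquad Y=B-B',
\]
where $A',B'$ are independent copies of $A,B$. These variables are symmetric: negating a copy of $X$ or $Y$, and swapping the two halves of its label, preserves its distribution. So negating a copy changes no entropy.

By \eqref{eq:master}, \eqref{eq:close} and (P6),
\begin{equation}\label{eq:near}
E(X,Y)=O(f),\qquad \Phi(X)=cf+O(f).
\end{equation}
Hence $\cF(X,Y)=O(f)$ and $\Delta(\pm X;X)=O(f)$. By (P1) and (P2), $d(X,X_m)=O(mf)$.

Apply \eqref{eq:master} with $(\tilde X,\tilde Y)=(X_m,Y_m)$. Induction gives $E(X_m,Y_m)=O(m^2f)$, and (P6) gives $\Phi(X_m)\le cf+O(mf)$. Thus $\cF(X_m,Y_m)\le f+O(m^2f/c)$. As $c\ge k^6$,
\begin{equation}\label{eq:Fm}
F(X_m,Y_m)\le(1+O(1/k))f,\qquad m\in[1:\nu N].
\end{equation}
When $(\tilde X,\tilde Y)$ is a copy of $(X,Y)$, \eqref{eq:master} also gives
\begin{equation}\label{eq:J}
J(w)=O(f/k),\qquad w\in\cW .
\end{equation}

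\subsection{Growth of Iterated Sums}
We first deduce from \eqref{eq:J} that $\phi$ is nearly concave. Let $u,v$ be pairs of nonnegative integers with $w=u+v\in\cW$. Divide the pairs in the definition of $J(w)$ into two groups, of types $u$ and $v$. Accordingly, write $S=U+V$ and $\tilde S=\tilde U+\tilde V$. Since $\Sigma$ determines $U+\tilde U$, we have $I(S;U+\tilde U\mid S+\tilde S)\le J(w)$. Therefore
\begin{align*}
\phi(2u)+\phi(2v)-\phi(2w)-J(w)
&=H(U+\tilde U\mid S+\tilde S)-J(w)\\
&\le H(U+\tilde U\mid S,\tilde S)\\
&=H(U-\tilde U\mid S,\tilde S)\\
&=H(U+\tilde V\mid S,\tilde S)\\
&\le H(U+\tilde V\mid S+\tilde S)=2\phi(w)-\phi(2w).
\end{align*}
The third line uses symmetry, and the fourth uses $\tilde V=\tilde S-\tilde U$.

Take $2u=w_{m,i-1}$ and $2v=w_{m,i+1}$. Then the second differences of $i\mapsto\phi(w_{m,i})$ on $[0:q]$ are at most $O(f/k)$. Consequently,
\[
t\,\phi(w_{m,q})+\bar t\,\phi(w_{m,0})\le\phi(w_{m,q_1})+O(f/k).
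\]
These three points are $(\nu m/t,0)$, $(0,\nu m/\bar t)$ and $(\nu m,\nu m)$. Write $x(m)=H(X_m)$ and $y(m)=H(Y_m)$. By \eqref{eq:Fm}, for $m\in[1:N]$,
\begin{equation}\label{eq:scale}
t\big[x(\nu m/t)-x(\nu m)\big]+\bar t\big[y(\nu m/\bar t)-y(\nu m)\big]\le(1+O(1/k))f .
\end{equation}

We now average \eqref{eq:scale} over the scales $m$. By \eqref{eq:Fm}, $d(X_m,Y_m)=O(f)$ for $m\le N$. With (P5), this gives
\begin{equation}\label{eq:doubling}
x(2m)-x(m)=O(f),\qquad y(2m)-y(m)=O(f),\qquad |x(m)-y(m)|=O(f)
\end{equation}
for $m\in[1:N]$. The increments $\xi_a=x(a+1)-x(a)=\Delta(X;X_a)$ are nonnegative and nonincreasing by (P1). Taking $m=\lceil a/2\rceil$ in \eqref{eq:doubling} gives $\xi_a=O(f/a)$ for $a\le N$. Therefore
\begin{align*}
\sum_{m=1}^N\frac{x(\nu m/t)-x(\nu m)}m
&\ge\sum_{a=1}^{N-1}\xi_a\sum_{ta/\nu<m\le a/\nu}\frac1m\\
&\ge\sum_{a=1}^{N-1}\xi_a\Big(\ln\frac1t-O\Big(\frac1a\Big)\Big)
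\ge\big(x(N)-x(1)\big)\ln\frac1t-O(f).
\end{align*}
The same holds for $y$ and $\bar t$, and $y(N)-y(1)=x(N)-x(1)+O(f)$. Multiply \eqref{eq:scale} by $1/m$ and sum over $m\in[1:N]$. The right-hand side becomes $f\ln N+O(f)$. Since $N=k^2$, we obtain
\begin{equation}\label{eq:growth}
x(N)-x(1)\le\frac{2\log k}{h(t)}f+O(f).
\end{equation}

\subsection{From Sums to Dilates}
We claim that
\begin{equation}\label{eq:absorb}
\Delta(bX;X_N)=O(f),\qquad b\in[0:k].
\end{equation}
This is trivial for $b=0$. For $b\ge1$, use the recursion from \cite{Huang}:
\[
\bv A_1=(1),\qquad \bv A_{b+1}=\begin{pmatrix}\bv A_b&\bv I\\ \bv I&-\bv A_b\end{pmatrix}.
\]
The matrix $\bv A=\bv A_b$ has order $n=2^{b-1}$ and satisfies $\bv A^2=b\bv I$. Each row has exactly $b$ nonzero entries, all equal to $\pm1$.

Let $\bv X_m$ be a column of $n$ independent copies of $X_m$. Each coordinate of $\bv A\bv X_m$ is a signed sum of $bm$ independent copies of $X$. By subadditivity of entropy, symmetry and \eqref{eq:doubling},
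\[
\Delta(\bv A\bv X_m;\bv X_{bm})\le n\big(x(2bm)-x(bm)\big)=O(nf),\qquad m\in\{1,b\}.
\]
Now (P3) and (P1) give
\begin{align*}
n\,\Delta(bX;X_{b^2})=\Delta(\bv A^2\bv X_1;\bv X_{b^2})
&\le\Delta(\bv A^2\bv X_1;\bv A\bv X_b)+\Delta(\bv A\bv X_b;\bv X_{b^2})\\
&\le\Delta(\bv A\bv X_1;\bv X_b)+\Delta(\bv A\bv X_b;\bv X_{b^2})=O(nf).
\end{align*}
As $b^2\le N$, (P1) yields \eqref{eq:absorb}.

Let $\Theta=\max_{0\le b<k}\Delta(kX+bX';X)$. By (P2), (P3), \eqref{eq:absorb} and \eqref{eq:growth},
\[
\Theta\le O(f)+\Delta(X_N;X)=O(f)+x(N+1)-x(1)\le\frac{2\log k}{h(t)}f+O(f).
\]
Let $\mu\ge0$ and $0\le b<k$ be integers, and let $X''$ be a further copy of $X$. Using (P4), then (P2), then \eqref{eq:chain} and (P1), we get
\begin{align*}
\Delta((k\mu+b)X;X)
&\le\Delta(k\mu X+bX';X)+O(f)\\
&\le\Delta(k\mu X+kX''+bX';X)+O(f)\\
&\le\Theta+\Delta(k\mu X;kX)+O(f)\\
&\le\Theta+\Delta(\mu X;X)+O(f).
\end{align*}
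Apply this once for each digit of $\lambda$ in base $k$. It gives
\[
\Phi(X)\le\Big(1+\frac{\log\lambda}{\log k}\Big)\Big(\frac{2\log k}{h(t)}+O(1)\Big)f .
\]
Comparing with \eqref{eq:near} and dividing by $f$ proves \eqref{eq:goal}, and hence \eqref{eq:two}.

\subsection{The General Case}
Implied constants now depend on $\bv t$. Let $F_{\bv t}=\sum_it_i(H(W)-H(W_i))$ be the left-hand side of \eqref{eq:dilates}. For $i\ne j$, we have $\Delta(W_j;W_i)\le H(W)-H(W_i)=O(F_{\bv t})$. By (P3), also $\Delta(W_i;W_i)=O(F_{\bv t})$. Put $S_j=W_1+\dots+W_j$. Then (P1) and (P2) give $d(S_j,W)=O(F_{\bv t})$, so $\Phi(S_j)\ge\Phi(W)-O(F_{\bv t})$ by (P6).

With $\tau_j=t_1+\dots+t_j$, we have the identities
\[
F_{\bv t}=\sum_{j=2}^K\big(\tau_jH(S_j)-\tau_{j-1}H(S_{j-1})-t_jH(W_j)\big),\qquad
H(\bv t)=\sum_{j=2}^K\tau_j\,h(\tau_{j-1}/\tau_j).
\]
Apply \eqref{eq:two} to $(S_{j-1},W_j)$ with $t=\tau_{j-1}/\tau_j$. Summing over $j$ gives, for large $\lambda$,
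\[
F_{\bv t}\ge\Big(1-O\Big(\frac1{\log\log\lambda}\Big)\Big)\frac{H(\bv t)}{2\log\lambda}\big(\Phi(W)-O(F_{\bv t})\big).
\]
Rearranging proves \eqref{eq:dilates} for large $\lambda$. For the remaining $\lambda$, enlarge $\Gamma$ until the right-hand side of \eqref{eq:dilates} is nonpositive. \hfill$\square$

\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}

\subsection{Proof of Part (a)}
Put $\lambda=p^\ell$, and let $\sigma$ be the coefficient of $\Phi(W)$ in \eqref{eq:dilates}. By enlarging $\Gamma$, we may assume that $\sigma\le1$ for all $\lambda\ge4$. If $\sigma\le0$, the claim follows from $\theta_i\le C$. So let $0<\sigma\le1$.

Fix $\gamma>0$. Choose an index system and $\kappa>0$ with $\kappa H(W_i)\ge\theta_i-\gamma$ and $\kappa H(W\mid[W]_s)\le C_s+\gamma$ for all $i,s$. Put $g=C+\gamma-\kappa H(W)$, which is nonnegative. For $j\ge0$, define
\[
e_j=H(p^jW)-H(\lambda p^jW).
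\]
For $i\le j$, two applications of (P1) give
\begin{equation}\label{eq:e}
e_j\le\Delta(p^jW;\lambda p^jW)\le\Delta(p^iW;\lambda p^iW)=e_i+\Delta(\lambda p^iW;p^iW)\le e_i+\Phi(W).
\end{equation}

Let $s$ and $s'$ attain the maximum and the minimum in \eqref{eq:D}. Note that $p^{r-s}W$ and $[W]_s$ determine each other. The sum of $e_j$ over $j=r-s,\ r-s+\ell,\dots,r-\ell$ therefore telescopes to $H([W]_s)$. Also $\kappa H([W]_s)\ge C-C_s-g$. So the average of $\kappa e_j$ over these $j$ is at least $\alpha_\ell\log\lambda-g$.

Likewise, the sum of $e_i$ over $i=0,\ell,\dots,s'-\ell$ is $H(W\mid[W]_{r-s'})$. So the average of $\kappa e_i$ over these $i$ is at most $\beta_\ell\log\lambda+\gamma$.

To compare the two averages, let $u$ be uniform on $[0,1)$, and put
\[
i=\ell\lfloor us'/\ell\rfloor,\qquad j=r-s+\ell\lfloor us/\ell\rfloor .
\]
Then $i$ and $j$ are uniform on their ranges. Moreover, $i\le(s'-s)^++\ell\lfloor us/\ell\rfloor\le j$. Averaging \eqref{eq:e} gives $\kappa\Phi(W)\ge D_\ell\log\lambda-g-\gamma$. By Lemma~\ref{lem:dilates},
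\[
C+2\gamma-g-\sum_it_i\theta_i\ge\sigma\big(D_\ell\log\lambda-g-\gamma\big).
\]
Since $(1-\sigma)g\ge0$, the terms in $g$ can be dropped. Letting $\gamma\to0$ proves (a).

\subsection{Proof of Part (b)}
Part (a) also applies to any subset $\mathcal J$ of at least two users. Indeed, if $W_{\mathcal J}=\sum_{i\in\mathcal J}W_i$, then conditioning on the other summands gives $H(W_{\mathcal J}\mid[W_{\mathcal J}]_s)\le H(W\mid[W]_s)$.

Put $u_i=2^{-2(C-\theta_i)/D_\ell}\in(0,1]$. Let $\varepsilon_K(\lambda)$ be the supremum of $(\sum_iu_i-1)^+$ over all instances of the lemma with $p^\ell=\lambda$. Suppose that it does not tend to zero. Then there is a sequence of instances with $p^\ell\to\infty$ and $u_i\to u_i^*$, where $u^*:=\sum_iu_i^*>1$.

The set $\mathcal J=\{i:u_i^*>0\}$ has at least two elements. For every rational weight vector $\bv t$ on $\mathcal J$, part (a) gives, in the limit,
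\[
\sum_{i\in\mathcal J}t_i\log\frac1{u_i^*}\ge H(\bv t).
\]
By continuity, this holds for $t_i=u_i^*/u^*$. For this choice, the left-hand side equals $H(\bv t)-\log u^*$, which contradicts $u^*>1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{KM}
J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, pp. 219--221, 1979.

\bibitem{NG}
B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, pp. 3498--3516, 2007.

\bibitem{CF}
G. Como and F. Fagnani, ``The capacity of finite Abelian group codes over symmetric memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, pp. 2037--2054, 2009.

\bibitem{KP}
D. Krithivasan and S. S. Pradhan, ``Distributed source coding using Abelian group codes,'' arXiv:0808.2659, 2008.

\bibitem{SP}
A. G. Sahebi and S. S. Pradhan, ``Abelian group codes for channel coding and source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 5, pp. 2399--2414, 2015.

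\bibitem{transversal}
M. Heidari, F. Shirani and S. S. Pradhan, ``Beyond group capacity in multi-terminal communications,'' in \emph{Proc. IEEE ISIT}, pp. 2081--2085, 2015.

\bibitem{HP}
M. Heidari and S. S. Pradhan, ``How to compute modulo prime-power sums,'' arXiv:1609.04360, 2016.

\bibitem{HSP}
M. Heidari, F. Shirani and S. S. Pradhan, ``How to compute modulo prime-power sums?'' arXiv:1708.00665, 2017.

\bibitem{PP}
A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' in \emph{Proc. IEEE ISIT}, pp. 2144--2148, 2013.

\bibitem{ZG}
J. Zhu and M. Gastpar, ``Typical sumsets of linear codes,'' arXiv:1511.08435, 2015.

\bibitem{Bukh}
B. Bukh, ``Sums of dilates,'' \emph{Combin. Probab. Comput.}, vol. 17, no. 5, pp. 627--639, 2008.

\bibitem{WSV}
Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 1, pp. 256--279, 2015.

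\bibitem{GGMT2}
W. T. Gowers, B. Green, F. Manners and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244, 2024.

\bibitem{Tao}
T. Tao, ``Sumset and inverse sumset theorems for Shannon entropy,'' arXiv:0906.4387, 2009.

\bibitem{GGMT}
W. T. Gowers, B. Green, F. Manners and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol. 201, no. 2, pp. 515--549, 2025.

\bibitem{GN}
Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 4, pp. 2087--2104, 2014.

\bibitem{Sun}
H. Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' arXiv:2610.42023, 2026.

\bibitem{Csiszar}
I. Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 4, pp. 585--592, 1982.

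\bibitem{KV}
V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, no. 3, pp. 457--490, 1983.

\bibitem{Huang}
H. Huang, ``Induced subgraphs of hypercubes and a proof of the sensitivity conjecture,'' \emph{Ann. of Math.}, vol. 190, no. 3, pp. 949--955, 2019.

\end{thebibliography}
\end{document}
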